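# Annealing through first-order phase transitions via landscape modification with a moving threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study annealing algorithms that see the objective only through the energy difference $\Delta$ of a proposed spin flip. We show that replacing the Boltzmann factor by $(d-\Delta)_+/(d+\Delta)$, and lowering $d$ linearly, overcomes metastability in the random field Curie-Weiss model. This rule is a landscape modification whose threshold follows the proposed state, a tuning that Choi (2020) supported only numerically. For arbitrary fields and any initial state, its heat-bath version reaches the ground-state energy, or the minimal free energy at positive temperature, up to an error $O(N^{2/3}\log N)$ in $O(N^{5/3})$ steps. For i.i.d. fields and non-degenerate phases it samples the Gibbs distribution in total variation. The Metropolis version finds approximate ground states on expanders in linear time. In contrast, we give an instance on which simulated annealing needs exponential time under every schedule, as do tempering and landscape modification with any threshold chosen before the proposal. Finally, among heat-bath rules driven by symmetric unimodal noise of bounded density, ours is the only one that is never trapped.

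## 1. Introduction

Simulated annealing minimizes a Hamiltonian $\mathcal H$ by proposing local moves and accepting an increase $\Delta$ with probability $e^{-\Delta/\epsilon}$, while the temperature $\epsilon$ is lowered. On large systems a basic obstacle is a first-order phase transition. The chain enters the phase that is best at high temperature, and remains there for an exponential time after another phase has become better.

Landscape modification, developed for finite state spaces by Choi (2020), raises the temperature on the part of the landscape above a threshold $c$. A well chosen fixed $c$ makes the crossover time of the Curie-Weiss (CW) model subexponential. For the random field CW model, that paper shows only that the exponential rate does not get worse. Its numerical experiments use another tuning, in which $c$ lies at distance $d$ below the energy of the proposed state. The resulting chain is in general not reversible, and no guarantee is given for it.

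In this paper we show that the moving threshold achieves what neither cooling nor a fixed threshold can. The contributions are as follows.

1. **An acceptance rule that keeps track of the ground state.** In Section 2 we single out one landscape modification with a moving threshold. In the random field CW model, its drift compares the free energies at two points on either side of the current magnetization. The interval between these points keeps the optimum inside as it shrinks.

2. **Polynomial-time annealing for arbitrary fields.** In Section 3 we prove that one linear schedule works for all fields and initial states, however many metastable phases there are (Theorem 3.1). For i.i.d. fields we obtain convergence to the Gibbs distribution in total variation (Theorem 3.2). This includes the random field model of Choi (2020). We then extend the optimization result to expanders, with linear running time (Theorem 3.3).

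3. **Exponential lower bounds and uniqueness of the rule.** In Section 4 we give a two-valued field on which our algorithm hits the ground state in $O(N\log N)$ steps, while simulated annealing needs $e^{\Omega(N)}$ steps under every adaptive schedule. The same bound holds for tempering and for fixed or running-minimum thresholds. We also show that every other unimodal heat-bath noise of bounded density fails on some two-valued field (Theorem 4.1).

Metastability of the random field CW model was analysed by Mathieu and Picco (1998) and Bianchi, Bovier and Ioffe (2009). Landscape modification of spin systems is continued in Choi (2022), with a threshold tuned from the ground-state energy. Recent polynomial bounds for annealing include He et al. (2026) for mean-field Ising and Potts models, and Galanis, Štefankovič and Zhang (2026) for random regular graphs in the non-reconstruction regime. Bhatnagar and Randall (2016) and Rudzis (2026) speed up tempering in mean-field models by building the entropy of the order parameter into the tempered distributions. Our rule is not told the order parameter. Its relation to threshold accepting and to smoothing is discussed in Section 2.2.

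Our results concern local search by energy differences. An algorithm that is given the fields can find the ground state of the random field CW model by sorting, and low-rank Ising models can be sampled when their interaction matrix is given (Koehler, Lee and Risteski, 2022). Our proofs need an interaction close to rank one, and we make no claim about general landscapes.

### 1.1. Notations

We write $x_+=\max\{x,0\}$ and $[x]=\max\{-1,\min\{x,1\}\}$. The letter $C$ denotes absolute constants. For $\sigma\in\{-1,1\}^N$, the magnetization is $m(\sigma)=N^{-1}\sum_i\sigma_i$, and $\sigma^i$ is $\sigma$ with spin $i$ flipped. The state after $t$ steps is $\sigma(t)$, its magnetization is $m_t$, and $\mathbb E_t$ is expectation given the history up to time $t$. Shannon entropy is denoted by $S$, and $S_1(y)$ is the entropy of a spin with mean $y$.

## 2. Metropolis-Hastings with a moving threshold

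Let $\mathcal H$ be a function on $\{-1,1\}^N$. Each step draws a uniform site $i$ and proposes $\sigma^i$. We put $\Delta=\mathcal H(\sigma^i)-\mathcal H(\sigma)$. The local field $x_i=\sigma_i\Delta/2$ does not depend on $\sigma_i$.

Fix a temperature $\epsilon\ge0$. Let $A(x)=\epsilon\log(2\cosh(x/\epsilon))$, with $A(x)=|x|$ when $\epsilon=0$. This function is even, convex and $1$-Lipschitz. For a width $s>0$, define
$$\tau_s(x)=\frac{A(x+s)-A(x-s)}{2s}=\frac1{2s}\int_{-s}^sA'(x+z)\,dz. \tag{2.1}$$
For $\epsilon>0$, also put $\tau_0(x)=\tanh(x/\epsilon)$. The function $\tau_s$ is odd, non-decreasing, bounded by $1$, and Lipschitz with constant $1/\max\{s,\epsilon\}$.

**Definition 2.1** (Annealing with a moving threshold). Let $(s_t)$ be a sequence of widths, and write $\tau=\tau_{s_t}(\Delta/2)$. The step from time $t$ to time $t+1$ accepts the proposal with probability
$$\min\Big\{1,\frac{1-\tau}{1+\tau}\Big\}\quad\text{(Metropolis form)},\qquad\frac{1-\tau}2\quad\text{(heat-bath form)}.$$

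In the heat-bath form the updated spin has mean $\tau_{s_t}(x_i)$. For $s=0$ the two forms are the classical dynamics at temperature $\epsilon$. We lower the width and keep the temperature fixed.

### 2.1. The choice of $f$

For a non-decreasing $f$ with $f(0)=0$, Choi (2020) accepts an uphill move with probability
$$\exp\Big(-\int_{\mathcal H(\sigma)}^{\mathcal H(\sigma^i)}\frac{du}{f((u-c)_+)+\epsilon}\Big). \tag{2.2}$$
Take the threshold $c=\mathcal H(\sigma^i)-d$ of that paper's experiments. In place of the linear $f$ used there, take
$$f(z)=z-\frac{z^2}{2d}\quad(0\le z\le d),\qquad f(z)=\frac d2\quad(z>d).$$
A primitive of $1/f$ on $(0,d]$ is $\log(z/(2d-z))$. Hence, as $\epsilon\downarrow0$, (2.2) tends to $(d-\Delta)_+/(d+\Delta)$.

At $\epsilon=0$ we have $\tau_s(x)=[x/s]$, so this limit is exactly the Metropolis form with $d=2s$. For $\epsilon>0$, Definition 2.1 is the extension suited to the free energy, and it differs from (2.2).

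### 2.2. Connections with other acceleration techniques

**Threshold accepting.** At $\epsilon=0$, the heat-bath form accepts when $\Delta$ is below an independent uniform variable on $[-d,d]$. It is thus a randomized version of the algorithm of Dueck and Scheuer (1990). Franz, Hoffmann and Salamon (2001) show that on a given landscape some sequence of thresholds is optimal among monotone rules, without identifying the sequence or its running time. Lissovoi, Oliveto and Warwicker (2023) separate other acceptance rules from the Metropolis algorithm on designed benchmark functions.

**Smoothing.** Optimizing smoothed versions of a function is the idea of graduated non-convexity (Blake and Zisserman, 1987). Arıkan, Burachik and Kaya (2020) use averages over intervals for univariate functions, and prove that the resulting trajectory finds the global minimum of a quartic polynomial. In Section 3 such an average of the free energy arises from the acceptance rule itself, and the function being averaged may have any number of wells.

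### 2.3. A drift lemma

We use the following standard estimate, of the type in Hajek (1982).

**Lemma 2.1.** *Let $(Y_t)$ be adapted, with $|Y_{t+1}-Y_t|\le3/N$ and $Y_0\ge L>0$. Let $0<g\le1$, and suppose that $\mathbb E_t[Y_{t+1}-Y_t]\ge g/N$ whenever $t<T$ and $0\le Y_t<L$. Then*
$$\mathbb P\Big(\min_{t\le T}Y_t<0\Big)\le2Te^{-NgL/9}.$$

*Proof.* Put $\vartheta=Ng/9$. Since $e^{-y}\le1-y+y^2$ for $|y|\le1$, the process $e^{-\vartheta Y_t}$ is a supermartingale while $Y_t\in[0,L)$. An excursion below $L$ starts at height at least $L-3/N$. By optional stopping, it reaches a negative value by time $T$ with probability at most $e^{-\vartheta(L-3/N)}\le2e^{-\vartheta L}$. Sum over the $T$ possible starting times. ∎

## 3. The random field Curie-Weiss model with a moving threshold

For arbitrary real fields $h_1,\dots,h_N$, let
$$\mathcal H(\sigma)=-\frac N2m(\sigma)^2-\sum_ih_i\sigma_i,\qquad\text{so that}\qquad x_i=m+h_i-\frac{\sigma_i}N.$$
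The algorithm commutes with a change of sign of any set of spins. Our results therefore also apply to couplings $\xi_i\xi_j/N$ with an unknown pattern $\xi\in\{-1,1\}^N$.

The free energy of a probability measure $\rho$ is $F(\rho)=\mathbb E_\rho\mathcal H-\epsilon S(\rho)$, and its minimum is denoted by $F^*$. For $\epsilon>0$, the difference $F(\rho)-F^*$ is $\epsilon$ times the relative entropy of $\rho$ with respect to the Gibbs distribution $\pi\propto e^{-\mathcal H/\epsilon}$. For $\epsilon=0$, it is the expected energy above the ground state.

Define
$$\Psi(u)=\frac1N\sum_iA(u+h_i)-\frac{u^2}2,\qquad\Psi^*=\max\Psi.$$
The function $\Psi(u)+u^2/2$ is convex and $1$-Lipschitz. With $\Psi'$ the right derivative, this gives
$$\Psi(u+\delta)\ge\Psi(u)+\delta\Psi'(u)-\delta^2/2,\qquad|\Psi'(u)+u|\le1. \tag{3.1}$$
Thus every maximizer $m^*$ lies in $[-1,1]$ and satisfies
$$\Psi(u)\ge\Psi^*-(u-m^*)^2/2. \tag{3.2}$$
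We say that $\Psi$ has *margin $\eta$ at distance $r$* if some maximizer $m^*$ satisfies $\Psi(u)\le\Psi^*-\eta$ whenever $|u-m^*|\ge r$. By (3.2), this forces $\eta\le r^2/2$.

For every real $u$,
$$\mathcal H(\sigma)=\frac N2u^2-\sum_i\sigma_i(u+h_i)-\frac N2(u-m(\sigma))^2. \tag{3.3}$$
Use this with $u=m^*$, and with $u=m(\sigma)$ for each of the $N+1$ magnetizations. We obtain
$$-N\Psi^*-\epsilon\log(N+1)\le F^*\le-N\Psi^*,\qquad\pi(m=u)\le e^{-N(\Psi^*-\Psi(u))/\epsilon}, \tag{3.4}$$
the last inequality for $\epsilon>0$.

The basis of this section is the identity
$$D_s(u):=\frac1N\sum_i\tau_s(u+h_i)-u=\frac{\Psi(u+s)-\Psi(u-s)}{2s}, \tag{3.5}$$
which follows from (2.1) and $(u+s)^2-(u-s)^2=4us$. We set $D_0=\Psi'$. The **modified mean-field equation** is therefore $\Psi(m+s)=\Psi(m-s)$. In the heat-bath form,
$$\big|N\,\mathbb E_t[m_{t+1}-m_t]-D_{s_t}(m_t)\big|\le\frac1{N\max\{s_t,\epsilon\}}. \tag{3.6}$$

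### 3.1. Main results

**Theorem 3.1** (Arbitrary fields). *Let $0\le\epsilon\le1$ and $s_t=2-t/(36N^{5/3})$. Let $T\le72N^{5/3}$ be the last time at which $s_t\ge N^{-1/3}\log N$. There are absolute constants $C,N_0$ such that, for $N\ge N_0$, all fields and every initial state, the law $\rho_T$ of the heat-bath form at time $T$ satisfies*
$$F(\rho_T)-F^*\le CN^{2/3}\log N+e^{-N^{2/3}}\sum_i|h_i|.$$

The last term is negligible unless the fields are superpolynomially large. It accounts for the chance that some site is never selected.

**Theorem 3.2** (Sampling with i.i.d. fields). *Let $0<\epsilon\le1$, and let the $h_i$ be i.i.d. and not almost surely constant. Suppose that $\bar\Psi''<0$ at every global maximizer of*
$$\bar\Psi(u)=\mathbb E[A(u+h_1)-A(h_1)]-u^2/2.$$
*Put $T_1=\lceil N^{3/2}\log^2N\rceil$, and run the heat-bath form with $s_t=3(1-t/T_1)_+$ for $T=T_1+\lceil N\log^2N\rceil$ steps. Then*
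$$\max_{\sigma(0)}\|\rho_T-\pi\|_{TV}\to0\quad\text{in probability as }N\to\infty.$$
*If $\bar\Psi$ has a unique global maximizer, then $T_1=\lceil N\log^2N\rceil$ suffices.*

The mechanism can be read from (3.5). Consider the interval $[m-s,m+s]$, which initially contains $m^*$. If one of its endpoints comes close to $m^*$, then $\Psi$ is larger there than at the other endpoint. The drift then moves the interval so as to keep $m^*$ inside, whatever wells lie between the endpoints. The remaining difficulty is a tie between the endpoints, which only the fluctuations of the chain can break.

**Remark 3.1.** The model of Choi (2020, Section 3.3) has $h_1=\pm\theta$ with equal probabilities, and $1/\epsilon>\cosh^2(\theta/\epsilon)$. Here
$$\bar\Psi'(u)+u=\frac{\sinh(2u/\epsilon)}{\cosh(2u/\epsilon)+\cosh(2\theta/\epsilon)}.$$
This function has slope greater than $1$ at zero. On $(0,\infty)$ it is strictly concave, possibly after an initial convex part. So $\bar\Psi$ has exactly two maximizers, both non-degenerate, and Theorem 3.2 applies. For finite $N$ the two phases differ in free energy by order $\sqrt N$, and the algorithm selects the correct one.

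### 3.2. Proof of Theorem 3.1

Put $\lambda=N^{2/3}$ and $\nu=1/(36\lambda)$, so that the width decreases by $\nu/N$ per step. Throughout, $N$ is large, $|m|\le1$ and $N^{-1/3}\log N\le s\le2$. By (3.1), $|\Psi'|\le4$ on $[m-s,m+s]$. We follow a soft maximum of $\Psi$ over this interval,
$$W(m,s)=\frac1\lambda\log\Big(\frac1{2s}\int_{-s}^se^{\lambda\Psi(m+z)}\,dz\Big).$$

Let $q(z)\propto e^{\lambda\Psi(m+z)}$ be the corresponding probability density on $[-s,s]$, and let $\langle\cdot\rangle$ denote its expectation. Put $q_\pm=q(\pm s)$ and $Q=q_++q_-$. Let $V$ be the variance of $\Psi'(m+z)$ under $q$. Since $q'=\lambda\Psi'q$ almost everywhere and $\min q\le1/(2s)$,
$$\lambda\langle\Psi'\rangle=q_+-q_-,\qquad\lambda\langle|\Psi'|\rangle=\int|q'|\ge Q-\frac1s,\qquad\max q\le\frac1{2s}+4\lambda. \tag{3.7}$$
By (3.5), we also have $D_s(m)=\log(q_+/q_-)/(2s\lambda)$.

**Step 1: the change of $W$ in one step.** Let $(m,s)=(m_t,s_t)$ and $\delta=m_{t+1}-m_t$. A centered random variable $Y$ with $|Y|\le1$ satisfies
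$$\log\mathbb Ee^Y\ge\log(1+\mathbb EY^2/3)\ge\mathbb EY^2/4.$$
Apply this under $q$ to $Y=\lambda\delta(\Psi'-\langle\Psi'\rangle)$. Together with (3.1), it gives
$$W(m+\delta,s)-W(m,s)\ge-\frac{\delta^2}2+\frac1\lambda\log\langle e^{\lambda\delta\Psi'}\rangle\ge\delta\langle\Psi'\rangle-\frac{\delta^2}2+\frac{\lambda\delta^2V}4.$$
If $\phi$ is the conditional probability that the step flips a spin, then $\mathbb E_t\delta^2=4\phi/N^2$.

Next, $\partial_sW=(Q-1/s)/\lambda\le Q/\lambda$. Changing $m$ by at most $2/N$ and $s$ by at most $\nu/N$ multiplies $Q$ by $1+o(1)$, uniformly, because $\lambda/N\to0$ and $\nu\max q/N\to0$. So the decrease of the width lowers $W$ by at most $2\nu Q/(\lambda N)$.

Write $W_t=W(m_t,s_t)$. Using (3.6) and $|\langle\Psi'\rangle|\le4$, we arrive at
$$N\,\mathbb E_t[W_{t+1}-W_t]\ge\frac{(q_+-q_-)\log(q_+/q_-)}{2s\lambda^2}+\frac{\lambda\phi V}N-\frac{2\nu Q}\lambda-\frac8{Ns}. \tag{3.8}$$
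The first two terms on the right are non-negative.

**Step 2: the first three terms of (3.8) sum to at least $-1/(Ns)$.** We distinguish three cases.

*(a) One of $q_\pm$ is at least twice the other.* Then $|q_+-q_-|\ge Q/3$. The first term is at least $Q\log2/(12\lambda^2)$, which exceeds $2\nu Q/\lambda=Q/(18\lambda^2)$.

*(b) $Q\le3/s$.* Then $2\nu Q/\lambda\le1/(6\lambda^2s)\le1/(Ns)$.

*(c) Neither (a) nor (b) holds.* This is the case of a tie. Now $|q_+-q_-|\le Q/3$ and $q_\pm\ge Q/3\ge1/s$. By (3.7),
$$\lambda\sqrt V\ge\lambda\langle|\Psi'|\rangle-\lambda|\langle\Psi'\rangle|\ge Q/3.$$

We claim that a tie also forces many flips. Since $A(x\pm s)-A(x)\le s$,
$$1-|\tau_s(x)|\ge\frac{A(x+s)+A(x-s)-2A(x)}{2s}.$$
We have $2\phi\ge N^{-1}\sum_i(1-|\tau_s(x_i)|)$, and $|x_i-m-h_i|\le1/N$. Averaging the last display over $x=m+h_i$ therefore gives
$$4s\phi\ge s^2+\Psi(m+s)+\Psi(m-s)-2\Psi(m)-\frac2N.$$
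By (3.7) and $q_\pm\ge1/s$,
$$\Psi(m)-\Psi(m\pm s)=\frac1\lambda\log\frac{q(0)}{q_\pm}\le\frac{\log(9\lambda)}\lambda.$$
This bound is $o(s^2)$, uniformly in our range of $s$, so $\phi\ge s/8$. Minimizing a quadratic in $Q$ and using $\lambda^3=N^2$, we conclude that
$$\frac{\lambda\phi V}N-\frac{2\nu Q}\lambda\ge\frac{sQ^2}{72\lambda N}-\frac{2\nu Q}\lambda\ge-\frac{72\nu^2N}{\lambda s}\ge-\frac1{Ns}.$$

**Step 3: the magnetization is nearly optimal.** Steps 1 and 2 give $\mathbb E_t[W_{t+1}-W_t]\ge-9/(N^2s_t)$. The total loss up to time $T$ is at most
$$\frac9{N\nu}\log\frac2{s_T}\le CN^{-1/3}\log N.$$

The initial interval contains $[-1,1]$. It therefore contains an interval of length $1/\lambda$ on which $\Psi\ge\Psi^*-4/\lambda$, and so $W_0\ge\Psi^*-(4+\log(4\lambda))/\lambda$. Since $\Psi(m)\ge W(m,s)-4s$, we obtain
$$\Psi^*-\mathbb E\Psi(m_t)\le4s_t+CN^{-1/3}\log N\qquad(t\le T). \tag{3.9}$$

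**Step 4: from the magnetization to the free energy.** Write $s=s_t$. The expected change of energy in one step is
$$\mathbb E\,\frac1N\sum_ix_i(\sigma_i-\tau_s(x_i)),\qquad\text{where}\qquad\frac1N\sum_ix_i\sigma_i=\frac{m^2}2-\frac{\mathcal H(\sigma)}N-\frac1N.$$
Han's inequality (Han, 1978) states that the entropies of the $N$ marginals on $N-1$ spins sum to at least $N-1$ times the joint entropy. With the concavity of entropy, it gives
$$S(\rho_{t+1})\ge\Big(1-\frac1N\Big)S(\rho_t)+\frac1N\sum_i\mathbb E\,S_1(\tau_s(x_i)).$$

We have $A(y)=yA'(y)+\epsilon S_1(A'(y))$. By (2.1), the concavity of $S_1$ and the convexity of $A$,
$$x\tau_s(x)+\epsilon S_1(\tau_s(x))\ge\frac1{2s}\int_{-s}^s\big(A(x+z)-zA'(x+z)\big)\,dz\ge A(x)-\frac s2.$$
Combining these facts with $A(x_i)\ge A(m+h_i)-1/N$ yields
$$F(\rho_{t+1})-F(\rho_t)\le-\frac{F(\rho_t)}N-\mathbb E\Psi(m_t)+\frac{s_t}2.$$

Put $y_t=F(\rho_t)/N+\Psi^*$. By (3.9),
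$$y_{t+1}\le\Big(1-\frac1N\Big)y_t+\frac{5s_t+CN^{-1/3}\log N}N.$$
The schedule is linear, so
$$\sum_{t<T}\frac1N\Big(1-\frac1N\Big)^{T-1-t}s_t\le s_T+\nu. \tag{3.10}$$
Also $y_0\le2+2N^{-1}\sum_i|h_i|$ and $T\ge36N^{5/3}$. Hence
$$Ny_T\le CN^{2/3}\log N+e^{-N^{2/3}}\sum_i|h_i|.$$
Finally, (3.4) gives $F(\rho_T)-F^*\le Ny_T+\log(N+1)$. ∎

### 3.3. Proof of Theorem 3.2

**Step 1: the random landscape has a margin.** The function $\bar\Psi$ has finitely many global maximizers $u_1,\dots,u_k$, all in $[-1,1]$. Choose $\kappa>0$ and $0<r\le1/5$ so that the intervals $I_j=[u_j-5r,u_j+5r]$ are disjoint and $\bar\Psi''\le-2\kappa$ on each of them.

The first three derivatives of $A$ are bounded. By the law of large numbers, $\Psi-\Psi(0)\to\bar\Psi$ in $C^2[-2,2]$ in probability. So with probability tending to one, $\Psi''\le-\kappa$ on every $I_j$, and the maximizer of $\Psi$ on $I_j$ is within $r$ of $u_j$. Since $\Psi'(u_j)=O_{\mathbb P}(N^{-1/2})$,
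$$\max_{I_j}\Psi=\Psi(u_j)+O_{\mathbb P}(1/N).$$

For $j\ne l$, the function $h\mapsto A(u_j+h)-A(u_l+h)$ is bounded and strictly monotone. Hence $\sqrt N(\Psi(u_j)-\Psi(u_l))$ converges in law to a non-degenerate normal variable.

It follows that, with probability tending to one, $\Psi$ has margin $\eta=N^{-1/2}/\log N$ at distance $r$, and $\Psi''\le-\kappa$ on $[m^*-4r,m^*+4r]$. If $k=1$, we may take $\eta$ to be a positive constant. We fix such fields. In both cases $\nu:=3N/T_1\le\eta/48$ for large $N$.

**Step 2: widths $s_t\ge r$.** Let $Y_t=m_t+s_t-m^*$, so that $Y_0\ge1$. Suppose that $0\le Y_t<\sqrt\eta$. Then (3.2) gives $\Psi(m_t+s_t)\ge\Psi^*-\eta/2$. Moreover $m_t-s_t\le m^*-r$, so $\Psi(m_t-s_t)\le\Psi^*-\eta$. By (3.5) and (3.6),
$$N\,\mathbb E_t[Y_{t+1}-Y_t]\ge\frac{\eta/4-1/N}{s_t}-\nu\ge\frac\eta{48}.$$
Apply Lemma 2.1 to $Y_t$ and, symmetrically, to $m^*+s_t-m_t$. Outside an event of probability $4Te^{-N\eta^{3/2}/432}=o(1)$, we have $|m_t-m^*|\le r$ at the first time with $s_t<r$.

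**Step 3: widths $s_t<r$.** The drift $D_s(u)$ is an average of $\Psi'$ over $[u-s,u+s]$. It is thus at least $\kappa r$ on $[m^*-3r,m^*-2r]$, and at most $-\kappa r$ on $[m^*+2r,m^*+3r]$. By (3.6) and Lemma 2.1, with probability $1-o(1)$ we have $|m_t-m^*|\le3r$ from then until time $T$.

**Step 4: mixing within the well.** From time $T_1$ on, the algorithm is the heat-bath dynamics for $\pi$. We use a coupling in the manner of Levin, Luczak and Peres (2010).

Start a second chain $\sigma'$ from $\pi$ at time $T_1$. By (3.4), its magnetization is within $r$ of $m^*$ with probability $1-o(1)$, so Step 3 applies to it as well. Update the same site in both chains, with an optimal coupling, and let $n_t$ be their Hamming distance. Then
$$\mathbb E_t[n_{t+1}-n_t]=-\frac{n_t}N+\frac1{2N}\sum_i|A'(x_i)-A'(x_i')|.$$
Here $|x_i-x_i'|\le2n_t/N$. For $v\in[0,1]$, the point $(1-v)x_i+vx_i'$ is within $1/N$ of $h_i+(1-v)m_t+vm_t'$. We also have $|A'''|\le\epsilon^{-2}$ and $N^{-1}\sum_iA''(u+h_i)=1+\Psi''(u)$. Integrating $A''$ along these segments shows that, while both magnetizations are within $3r$ of $m^*$,
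$$\mathbb E_t[n_{t+1}-n_t]\le-\frac{n_t}N\Big(\kappa-\frac1{N\epsilon^2}\Big).$$
After $N\log^2N$ steps the chains therefore agree with probability $1-o(1)$. All estimates are uniform in $\sigma(0)$. ∎

### 3.4. Extension to expanders and to the Metropolis form

We now take $\epsilon=0$ and analyse the Metropolis form, which is the landscape modification of Section 2.1. Let $J$ be a symmetric matrix with zero diagonal, and put
$$\mathcal H_J(\sigma)=-\tfrac12\sigma^{\mathsf T}J\sigma-\sum_ih_i\sigma_i,\qquad\gamma=\|J-N^{-1}\mathbf 1\mathbf 1^{\mathsf T}\|_{\rm op},\qquad K=\frac1N\sum_i|h_i|.$$
The CW model has $\gamma=1/N$. If $J$ is the transition matrix of simple random walk on a regular graph, then $\gamma$ is its second largest eigenvalue in absolute value. Small constant $\gamma$ therefore allows bounded degree. In general,
$$\frac1N\sum_i(x_i-m-h_i)^2\le\gamma^2,\qquad|\mathcal H_J-\mathcal H|\le\frac{\gamma N}2. \tag{3.11}$$

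**Theorem 3.3** (Linear time on expanders). *Let $0<r\le1$ and $0<\eta\le r^2/2$, and suppose that $\gamma\le\eta/40$. Run the Metropolis form from any initial state with $s_t=3-\eta t/(40N)$, until the last time $T\le120N/\eta$ at which $s_t\ge r$.*

1. *If $\Psi$ has margin $\eta$ at distance $r$, then with probability at least $1-2Te^{-N\eta^2/2048}$ we have $|m_t-m^*|\le s_t$ for all $t\le T$. Moreover, for $N\ge N_0(\eta)$,*
$$\mathbb E\mathcal H_J(\sigma(T))-\min\mathcal H_J\le C(1+K)rN. \tag{3.12}$$
2. *Let the fields be arbitrary and let $\eta=r^4/2$. Run the algorithm with the fields $h_i+\zeta$, where $\zeta$ is a single uniform variable on $[-r,r]$. Then (3.12) holds for the original Hamiltonian, for $N\ge N_0(\eta)$.*

*Proof.* We start with item (1). Put $\nu=\eta/40$ and define the deterministic quantities
$$\ell_t=m^*-s_t,\qquad y_i(t)=\tau_{s_t}(\ell_t+h_i)=\Big[\frac{m^*+h_i}{s_t}-1\Big],\qquad k_i(t)=\frac2{1+|y_i(t)|}\in[1,2].$$
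Then $|y_i(t+1)-y_i(t)|\le2\nu/(Ns_{t+1})$. By (3.5) and the margin,
$$\frac1N\sum_iy_i(t)=\ell_t+\frac{\Psi^*-\Psi(m^*-2s_t)}{2s_t}\ge\ell_t+\frac\eta{2s_t}. \tag{3.13}$$

The conditional mean of the increment of $\sigma_i$ is $N^{-1}G(\tau_{s_t}(x_i),\sigma_i)$, where
$$G(y,\sigma_i)=\frac{2(y-\sigma_i)}{1+|y|}.$$
For $\sigma_i=\pm1$, this function is non-decreasing and $4$-Lipschitz in $y\in[-1,1]$. Put $z_i(t)=\sigma_i(t)-y_i(t)$. Whenever $m_t\ge\ell_t$, it follows from (3.11) that
$$z_i(t+1)\ge\Big(1-\frac{k_i(t)}N\Big)z_i(t)-\frac{e_i(t)}N+M_i(t),\qquad e_i(t)\ge0,\quad\frac1N\sum_ie_i(t)\le\frac{4\gamma+2\nu}{s_{t+1}}.$$
Here $M_i(t)=\sigma_i(t+1)-\mathbb E_t\sigma_i(t+1)$, so that $\sum_i|M_i(t)|\le4$.

Suppose that $m_u\ge\ell_u$ for all $u<t$. Iterating, averaging over $i$ and using (3.13), we get
$$m_t-\ell_t\ge\frac{\eta/2-4\gamma-2\nu}{s_t}-2e^{-t/N}+\mathcal M_t,\qquad\mathcal M_t=\frac1N\sum_{u<t}\sum_iw_i(u,t)M_i(u),$$
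with deterministic weights $0\le w_i(u,t)\le(1-1/N)^{t-1-u}$.

If $s_t\ge2$, then $m_t\ge\ell_t$ automatically. Otherwise $t>N/\nu$, so $2e^{-t/N}\le4\nu/s_t$ and $m_t-\ell_t\ge\eta/8+\mathcal M_t$. The squared bounds on the increments of $\mathcal M_t$ sum to at most $16/N$. The Azuma-Hoeffding inequality then gives
$$\mathbb P(\mathcal M_t<-\eta/8)\le e^{-N\eta^2/2048}.$$
A union bound over $t$, and the symmetric argument for $m_t\le m^*+s_t$, prove the first assertion.

For the energy, put $v_i=m^*+h_i$ and $R_t=N^{-1}\sum_i(|v_i|-\sigma_i(t)v_i)$. By (3.3), (3.4) and (3.11),
$$\mathcal H_J(\sigma(t))-\min\mathcal H_J\le N(R_t+\gamma).$$
After an update at $i$, the spin can disagree with the sign of $v_i$ only if $|v_i|\le s_t+|x_i-v_i|$. Hence
$$\mathbb E_tR_{t+1}\le\Big(1-\frac1N\Big)R_t+\frac2N\big(s_t+|m_t-m^*|+\gamma\big).$$
We have $R_0\le2+2K$, $e^{-T/N}\le\nu\le r$ and $\gamma\le r$. The first assertion and the summation in (3.10) now give (3.12).

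For item (2), we isolate a maximizer by a random perturbation, as in Mulmuley, Vazirani and Vazirani (1987). Adding $\zeta$ to the fields replaces $\Psi$ by $w\mapsto\Psi(w)+\zeta w$, up to a translation and an additive constant. Let $w(\zeta)$ be the largest maximizer of this function. It is non-decreasing in $\zeta$, and lies in $[-3,3]$ for $|\zeta|\le2$.

With $\delta=r^3$, the mean of $w(\zeta+\delta)-w(\zeta-\delta)$ is at most $6\delta/r$. This difference is thus at most $r/2$ outside an event of probability $12r$. In that case, for $w\ge w(\zeta)+r$, the optimality of $w'=w(\zeta+\delta)$ gives
$$\Psi(w)+\zeta w\le\Psi(w')+\zeta w'-\delta(w-w')\le\max_u\{\Psi(u)+\zeta u\}-\frac{r^4}2.$$
The case $w\le w(\zeta)-r$ is symmetric. So the perturbed landscape has margin $r^4/2$ at distance $r$, and item (1) applies. The perturbation changes every energy by at most $rN$, and the exceptional event contributes at most $C(1+K)rN$. ∎

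## 4. Discrete simulated annealing with other acceptance rules

We keep the setting of Section 3.4. Fix $0<a<p<1/2$. Let $h_i=1$ on an arbitrary set of $(p+o(1))N$ sites, and $h_i=-a$ on the others. This includes i.i.d. two-valued fields.

We say that a class of algorithms is *trapped at $(p,a)$* if there are $c_0,\gamma_0>0$ with the following property. For $\gamma\le\gamma_0$ and large $N$, every algorithm of the class, started from a uniformly random state, satisfies
$$\mathbb P\Big(m_t\le a\ \text{ and }\ \mathcal H_J(\sigma(t))\ge\min\mathcal H_J+c_0N\ \text{ for all }t\le e^{c_0N}\Big)\ge1-e^{-c_0N}.$$
In the next theorem, the choice made at step $t$ may depend on the instance and on the whole past. It is made before the site is drawn.

**Theorem 4.1.**

1. *Consider the algorithms that accept with probability $e^{-\psi_t(\Delta_+)}$. Here $\psi_t:[0,\infty)\to[0,\infty]$ is any non-decreasing function with $\psi_t(0)=0$ such that $\psi_t(z)/z$ is non-increasing. This class is trapped at $(p,a)=(0.01,0.0095)$.*
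2. *Let $Z$ have a bounded symmetric density that is non-increasing on $[0,\infty)$. Consider the algorithms that replace the selected spin by the sign of $x_i+Z_t/y_t$. Here the $Z_t$ are independent copies of $Z$, and $y_t\in[0,\infty]$ is arbitrary, with $y_t=0$ giving a uniform spin. Unless $Z$ is uniformly distributed, this class is trapped at some $(p,a)$.*

Item (1) contains simulated annealing with any schedule, including reheating, and simulated tempering. It contains parallel tempering with polynomially many replicas, by following each configuration through the swaps. The exponent in (2.2) is concave in $\Delta$ for fixed $c$. So item (1) also contains landscape modification with any $f$ and with a fixed or running-minimum threshold, as well as the concave energy transformations of Catoni (1998).

In item (2), logistic noise gives classical heat-bath annealing. Uniform noise gives Definition 2.1 at $\epsilon=0$, which is never trapped on the complete graph by Theorem 3.1.

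**Remark 4.1** (An exponential separation). Take the fields of item (1) on the complete graph. By (4.1) below, for large $N$ the function $\Psi$ has margin $9\cdot10^{-4}$ at distance $1/4$, with $m^*=1$. Theorem 3.3 gives $m_T\ge0.74$ after $O(N)$ steps, with high probability. Keep the width at $s_T$ from then on. All local fields exceed this width, so each selected spin is set to $+1$. The ground state is thus reached in $O(N\log N)$ steps with high probability.

### 4.1. Proof of Theorem 4.1

First suppose that the fraction of sites with field $1$ is exactly $p$. Then
$$\Psi(u)=p|u+1|+(1-p)|u-a|-u^2/2.$$
Its maximum over $u\le a$ is attained at $u=-(1-2p)$, and a direct computation gives
$$\Psi(u)=\Psi^*-\frac{(u-1)^2}2\quad(u\ge a),\qquad\max_{u\le a}\Psi(u)=\Psi^*-2(1-p)(p-a). \tag{4.1}$$
For a fraction $p+o(1)$, the gap changes by $o(1)$.

By (3.3), $\mathcal H(\sigma)\ge-N\Psi(m(\sigma))$. In view of (3.4) and (3.11), when $\gamma$ is small every state with $m\le a$ has energy at least a constant times $N$ above the minimum.

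It therefore suffices to find a fixed interval inside $(0,a)$ on which $N\,\mathbb E_t[m_{t+1}-m_t]$ is at most a negative constant, for every admissible choice at step $t$. A uniformly random state has magnetization below this interval with probability $1-e^{-\Omega(N)}$. Lemma 2.1 then keeps the chain from crossing the interval for an exponential time.

For a constant $b>0$, call site $i$ *regular* if $|x_i-m-h_i|\le b$. By (3.11), at most a fraction $\gamma^2/b^2$ of the sites are not regular. These sites, and the $o(1)$ in the fraction of positive fields, contribute $O(\gamma^2/b^2)+o(1)$ to the drift bounds below. We omit this error, which is negligible for small $\gamma$ and large $N$.

**Item (1).** Let $m\in[0.0064,0.0066]$ and $b=10^{-4}$. Regular sites with field $1$ have $0<x_i\le1.0067$. Regular sites with field $-a$ have $x_i\le-0.0028$. With $\psi=\psi_t$,
$$N\,\mathbb E_t[m_{t+1}-m_t]=-2m+\frac2N\sum_i\sigma_i\big(1-e^{-\psi((2\sigma_ix_i)_+)}\big).$$
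Among regular sites, only plus spins with field $1$ give positive terms. The minus spins with field $-a$ form a fraction at least $(1-m)/2-p\ge0.4867$ of all sites.

Put $\alpha=\psi(2\cdot1.0067)$. Since $\psi(z)/z$ is non-increasing, $\psi(2\cdot0.0028)\ge0.00278\,\alpha$. The drift is thus at most
$$-0.0128+0.02(1-e^{-\alpha})-0.973\,(1-e^{-0.00278\alpha}). \tag{4.2}$$
We have
$$0.973\,(1-e^{-0.00278\alpha})\ge0.00269\min\{\alpha,3\}.$$
For $\alpha\le3$, the tangent line at $\alpha=2$ gives $0.02(1-e^{-\alpha})\le0.01188+0.00271\alpha$. For $\alpha>3$, we bound this term by $0.02$. In both cases (4.2) is less than $-0.0008$.

**Item (2).** The updated spin has mean $\chi(y_tx_i)$, where $\chi$ is the odd function with $\chi(x)=\mathbb P(|Z|\le x)$ for $x\ge0$. This function is concave on $[0,\infty)$, and after rescaling $Z$ we may assume that $\chi'(0+)=1$.

If $\chi(1)=1$, then $\chi(x)=[x]$ and $Z$ is uniform. So assume $\chi(1)<1$. A supporting line of $\chi$ at $1$ has non-negative intercept and slope, with sum $\chi(1)$. Increasing both slightly, we find $\mu,\varsigma,\eta_0>0$ such that
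$$\mu+\varsigma<1,\qquad\chi(y)\le\mu+\varsigma y-\eta_0\quad(y\ge0).$$

For small $p$, take $a=p(\mu+\varsigma)<p$ and $b=p^2$. Consider the interval $|m-p\mu|\le p^2$, which lies inside $(0,a)$. With $y=y_t$, the drift on this interval, divided by $p$, is at most
$$\chi(y(1+2p))-\frac{1-p}p\,\chi\big(yp(\varsigma-2p)\big)-\mu+p.$$
As $p\to0$, this converges uniformly on $0\le y\le2/\varsigma$ to $\chi(y)-\varsigma y-\mu\le-\eta_0$. For $y\ge2/\varsigma$, it is at most
$$1-\frac{1-p}p\,\chi\big(2p(1-2p/\varsigma)\big)+p,$$
which tends to $-1$. So for a fixed small $p$, the drift is at most a negative constant for all $y\in[0,\infty]$. ∎
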